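# Minimax Limits of Exact Matching for Self-Supervised Learning across Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the label efficiency of reconstructive self-supervised learning (SSL) survives a change of environment. For $p+1$ classes, exact matching and redundancy of rank $s$, Du and Xiang (2024) bound the excess risk by $\widetilde{\mathcal O}((p+s)/n)$, whatever the dimension $d_2$ of the pretext target. They leave new environments open. We determine the minimax risk when the class probabilities change, the encoding of the label stays fixed, and all $n$ labels come from the original environment.

For a fixed number of classes, the rate remains $s/n$ given unlabeled data from $p$ diverse shifted environments. For binary labels, the target environment alone is enough. With fewer than $p$ shifted environments, the rate is $\sqrt{s d_2K}/n$, where $K$ measures how much the inverse of the encoding varies with the input. Both rates are sharp, without logarithmic factors. Thus, with three classes and bounded redundancy rank, transfer requires order $\sqrt{d_2}$ labels under the strongest form of matching, and no sample size suffices uniformly under the general form.

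## 1 Introduction

Reconstructive SSL predicts a concealed part $X_2$ of the data from a visible part $X_1$. The resulting representation $\psi(x)=\mathsf E[X_2\mid X_1=x]$ is then used to predict a label $Y$. Lee et al. (2021) explained its label efficiency through conditional independence.

Du and Xiang (2024) gave a more general explanation. They write $X_2=C(X_1)Y+N$, where $C$ is the *encoding function*. They characterize *exact matching*, which means that $\eta(x)=\mathsf E[Y\mid X_1=x]$ is linear in $\psi(x)$. If the varying part of $C$, called the *redundancy*, has rank $s$, their excess risk bound is $\widetilde{\mathcal O}((p+s)/n)$. It involves neither $d_2$ nor the complexity of the map $x\mapsto C(x)$. Their discussion asks for a theory covering new environments, which leads to the following question.

> *Does low-rank redundancy still give a dimension-free label complexity in an environment for which no labels are available?*

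There is reason to expect a positive answer. If $\eta$ changes and $C$ does not, rerunning the pretext task yields the new product $C(x)\eta(x)$, and it only remains to invert $C(x)$. However, one environment reveals $C$ only up to *orthogonal terms*, that is, matrices $O(x)$ with $O(x)\eta(x)=0$. These terms are harmless within an environment, but they determine the cost of transfer.

Suppose that $C(x)$ has a left inverse whose entries lie in a known $K$-dimensional function space. Matching without an orthogonal term corresponds to a constant left inverse, so $K=1$. With unlabeled data from $m$ shifted environments, counting the target, we obtain the following minimax rates for fixed $p$. Each is truncated at one.

| | $K=1$ | General $K$ | $K$ unrestricted |
|---|---|---|---|
| $m=p$ (e.g., two classes) | $s/n$ | $s/n$ | $s/n$ |
| $m<p$ (e.g., three classes, target only) | $\sqrt{sd_2}/n$ | $\sqrt{sd_2K}/n$ | $1$ |

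The paper makes three contributions.

1. In Section 3.1, we show that a head trained before the target is seen can fail at every sample size, even with two classes and $s=K=1$.
2. In Section 3.2, we prove the lower bound $\sqrt{sd_2K}/n$ for all learners when $m<p$. It holds even though a single linear head matches exactly in every observed environment.
3. In Section 4, we attain this bound under second-moment assumptions, and we recover the rate $s/n$ when $m=p$.

### 1.1 Related work

The guarantees of Lee et al. (2021) and Du and Xiang (2024) concern one environment. Du and Xiang (2023) treat interventions on the response in linear structural causal models, using several labeled environments, and give asymptotic guarantees. Rerunning a pretext task on test data is the idea behind test-time training (Sun et al., 2020).

Our shift model is the conditional probability shift of Teisseyre and Mielniczuk (2025), who fit it by EM. It is a case of sparse joint shift (Chen et al., 2022). For ordinary label shift, Lipton et al. (2018) and Azizzadenesheli et al. (2019) bound the error in terms of the confusion matrix of a given classifier. We assume only that a good decoder exists, so the cost of finding it enters our rates. Maity et al. (2022) obtain minimax rates for label shift under smoothness. Roberts et al. (2022) use at least as many domains as classes to identify classes without labels.

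In missing-data terminology, $X_2$ is a shadow variable. Our moment equation is standard in that literature (d'Haultfoeuille, 2010), and our decoder resembles the representer of Li et al. (2023). Square-root thresholds in the number of moment conditions also occur with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). To our knowledge, neither the rates above nor the gap between two and three classes was known.

Our lower bounds build on the random signs of Paninski (2008) and the rough nuisance functions of Robins and Ritov (1997). Our upper bounds use estimation by pairwise tests (Le Cam, 1973; Birgé, 1983) and median-of-means (Lugosi and Mendelson, 2019). The test we need is a second-moment analogue of Gaussian and bounded mean tests such as those of Blanchard and Fermanian (2021).

### 1.2 Notation

There are $q=p+1$ classes. We write $\mathbf e_j$ for standard basis vectors, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. For vector-valued functions of $X_1\sim\mu$, let $\langle a,b\rangle_\mu=\mathsf E\langle a(X_1),b(X_1)\rangle$, with norm $\|\cdot\|_\mu$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$ and the parameters $\kappa,\sigma,\chi$ below.

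## 2 Problem Formulation: Reconstructive SSL across Environments

Environments are indexed by $e=0,\dots,m$, where $1\le m\le p$. Environment $0$ is the *source*, environment $1$ is the *target*, and any others are auxiliary. In each, $X_1$ has the same law $\mu$ with support $\mathcal X_1$. We take $\mathcal X_1$ finite but arbitrarily large.

The label $Y\in\{\mathbf e_1,\dots,\mathbf e_q\}$ has conditional mean $\eta^e(x)$ in environment $e$. The law of $X_2\in\mathbb R^{d_2}$ given $(X_1,Y)$ is shared by all environments. Hence
$$
X_2=C(X_1)Y+N,\qquad \mathsf E[N\mid X_1,Y]=0,\qquad \psi^e(x):=\mathsf E^e[X_2\mid X_1=x]=C(x)\eta^e(x).
$$

**Assumption 1 (exact matching and low-rank redundancy).** There is a matrix $\beta$ with $\eta^e=\beta\psi^e$ for all $e$. Moreover, $C(x)=\widetilde C+Bg(x)$ with $B\in\mathbb R^{d_2\times s}$, and $r:=q+s\le d_2$.

**Assumption 2 (rank condition).** There are known positive definite matrices $\Sigma(x)$ with $\mathsf E[X_2X_2^\top\mid X_1=x,Y=\mathbf e_j]\preceq\Sigma(x)$ for all $x,j$. There is also an unknown *decoder* $\Gamma(x)\in\mathbb R^{q\times d_2}$ with
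$$
\Gamma(x)C(x)=\mathbf I_q,\qquad \Gamma(x)\Sigma(x)\Gamma(x)^\top\preceq\sigma^2\mathbf I_q .
$$
The entries of $\Gamma$ lie in a known linear space $\mathcal H$ of functions on $\mathcal X_1$, with $\dim\mathcal H\le K$.

This quantifies the full-rank condition on $C(x)$ emphasized by Du and Xiang (2024). If $\mathcal H$ consists of the constants, it is their matching condition with the orthogonal term set to zero. If $\mathcal H$ contains all functions, only the pointwise rank condition remains. In every case $\eta^1=\Gamma\psi^1$, so the target is identified by $C$ and $\psi^1$.

**Assumption 3 (overlap).** For all $e$ and $x$, we have $\eta^e(x)\le\kappa\,\eta^0(x)$ entrywise.

**Assumption 4 (diverse shifts).** For every $x$, the largest of the $m$ singular values of
$$
\Delta(x)=[\eta^1(x)-\eta^0(x),\dots,\eta^m(x)-\eta^0(x)]
$$
is at most $\chi$ times the smallest.

The shifts may be arbitrarily small or zero. When $m=1$, Assumption 4 always holds with $\chi=1$.

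Learning has two stages.

1. *Pretext task.* The learner receives the law of $(X_1,X_2)$ in every environment. As in Du and Xiang (2024), unlabeled data are treated as unlimited.
2. *Downstream task.* The learner receives $n$ independent source triples $(X_1,X_2,Y)$ and returns any function $\hat\eta$.

**Definition 1.** The minimax target excess risk is
$$
\mathcal R_n^*=\inf_{\hat\eta}\ \sup\ \mathsf E\|\hat\eta-\eta^1\|_\mu^2 .
$$
The supremum is over all models satisfying Assumptions 1–4 with the given parameters $(p,m,s,d_2,K,\kappa,\sigma,\chi)$.

## 3 Limits of Transfer under Exact Matching

### 3.1 Frozen Heads

A natural procedure learns a head $F$ from source data, reruns the pretext task in the target, and predicts $F(x,\psi^1(x))$. We call $F$ a *frozen head*, and allow it to be nonlinear. A linear frozen head works if the second moment matrix of $\psi^1$ is dominated by that of $\psi^0$. In general, however, the target can excite directions of redundancy that the source does not.

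**Proposition 1.** Let $p=m=s=K=1$, $d_2=3$, $\kappa=2$ and $\sigma=3$. For every $n$ and every method of learning a frozen head, some model satisfying Assumptions 1–4 gives expected target excess risk at least $1/200$.

In these models one linear head is correct in every possible environment, but source data cannot find it. Theorem 3 will give risk $\mathcal O(1/n)$ for the same models by using $\psi^1$ when processing the source labels.

### 3.2 A Lower Bound for All Learners

With a third class, access to the target no longer removes the difficulty. The following example shows why.

**Example 1 (a signal absent from unlabeled data).** In $\mathbb R^q$, let
$$
f=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2},\qquad h=\frac{\mathbf e_1+\mathbf e_2-2\mathbf e_3}{\sqrt6},\qquad \Pi=\mathbf I_q-ff^\top-hh^\top .
$$
The vector $\Pi Y$ merges the first three classes. Fix an unknown sign $\omega$. Given $Y=\mathbf e_j$, draw signs $(S,T)$ with
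$$
\mathsf P(S=a,T=b\mid Y=\mathbf e_j)=\tfrac14\Big(1+\tfrac a2f_j+\tfrac b2(h_j-\omega f_j)\Big). \tag{1}
$$
These numbers are nonnegative because $2|f_j|+|h_j|\le2$. The conditional means of $S$ and $T$ are $f_j/2$ and $(h_j-\omega f_j)/2$. Therefore
$$
\mathsf E\big[\Pi Y+2S(f+\omega h)+2Th\mid Y\big]=Y. \tag{2}
$$
Put $\tau=1/(2q)$, $\eta^0=\mathbf 1/q$ and $\eta^1=\eta^0+\tau(f+\omega h)$. Both probability vectors are orthogonal to $h-\omega f$. Thus $T$ is pure noise in both unlabeled distributions, although $\omega$ can be learned only from the relation between $T$ and $Y$.

We use order $s$ copies of this example and hide $T$ behind unknown signs that depend on the input and on a random coordinate of $X_2$. To keep the redundancy of low rank, these signs must factor as products. The labeled examples then form the edges of a bipartite graph, and only its cycles carry information.

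**Theorem 1.** Let $1\le m<p$, $s\ge4$, $K\ge1$, $\kappa\ge2$, $\sigma\ge7$ and $\chi\ge1$. Then
$$
\mathcal R_n^*\ \ge\ \frac1{72q^2}\min\Big\{1,\frac{\sqrt{s(d_2-q)K}}{n}\Big\}.
$$
The bound holds even among models with $\|X_2\|^2\le3$ and uniform source labels.

**Remark 1.** Take three classes, $s=4$ and $d_2=7$. If the decoder is unrestricted, choosing $K\ge n^2$ gives constant risk at every sample size. Exact matching with a common head, the rank condition and bounded redundancy rank therefore imply no uniform transfer guarantee.

**Remark 2.** For $s=4$ and $n$ below a constant multiple of $\sqrt{d_2K}$, each representation in our construction is constant or takes two equally likely values. Sub-Gaussian assumptions on the representations therefore cannot remove the dependence on $d_2K$.

## 4 Finite Sample Analysis

Let $a=(a^0,\dots,a^m)$ be a candidate for $\theta=(\eta^0,\dots,\eta^m)$ that satisfies Assumption 3. Define the importance weights $w_a^e=a^e/a^0$ entrywise, with $0/0=0$, and the residual
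$$
R_a^e=\langle w_a^e(X_1),Y\rangle X_2-\psi^e(X_1).
$$
Under the source distribution,
$$
\mathsf E[R_a^e\mid X_1=x]=C(x)\xi_a^e(x),\qquad \xi_a^e:=a^e-\eta^e+w_a^e\circ(\eta^0-a^0). \tag{3}
$$
The true parameter gives conditional mean zero. To reject a wrong candidate, we would like to apply $\Gamma$ to its residual. Since $\Gamma$ is unknown, we test against all possible decoders at once. Detecting a nonzero mean costs only the square root of their dimension.

**Theorem 2.** Under Assumptions 1–3, there is an estimator, using only environments $0$ and $1$, such that
$$
\mathsf E\|\hat\eta-\eta^1\|_\mu^2\lesssim\frac{\sqrt{(p+s)d_2K}}{n}.
$$

When $m=p$, the nonzero shifts span every direction in which class probabilities can change. A candidate close to the truth then supplies an adequate decoder of its own, and the search over decoders disappears.

**Theorem 3.** Under Assumptions 1–4 with $m=p$, there is an estimator such that, for all $d_2$ and $K$,
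$$
\mathsf E\|\hat\eta-\eta^1\|_\mu^2\lesssim\frac{p+s}{n}.
$$
In particular, this holds for binary labels with no auxiliary environment.

Both estimators use the unlabeled data only through $\mu$ and the representations. Neither proof needs the head $\beta$ to be common to the environments.

**Corollary 1 (minimax rate).** Let $s\ge4$, $\kappa\ge2$, $\sigma\ge7$ and $\chi\ge1$. For all $n,K\ge1$ and $d_2\ge q+s$,
$$
\mathcal R_n^*\asymp
\begin{cases}
\min\{1,\ s/n\}, & m=p,\\[2pt]
\min\{1,\ \sqrt{sd_2K}/n\}, & m<p.
\end{cases}
$$

**Remark 3 (approximate low rank).** In place of Assumption 1, suppose that each $\eta^e$ lies within a known distance $\alpha$ of a linear function of $r$ known features. Theorems 2 and 3 then hold with an additional term of order $\alpha^2$. For example, suppose that exact matching holds with $\|\beta\|\le b$, and that the low-rank approximation error of Du and Xiang (2024) is at most $\varepsilon_s$ in each environment. The top $r$ uncentered principal components of $\psi^e$ then give $\alpha^2=b^2d_2\varepsilon_s$.

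## 5 Discussion

In this shift model, the dimension-free guarantee for low-rank redundancy extends to a new environment precisely when there are as many diverse unlabeled environments as classes, counting the source. With one fewer, both the pretext dimension and the complexity of the decoder enter the label complexity.

Three questions remain. Our rates are sharp in $n,s,d_2,K$, but we have not determined the optimal dependence on $p,\kappa,\sigma,\chi$. Our estimators search over exponentially large nets, and we do not know whether efficient methods attain the same rates. Finally, with finite unlabeled samples the size of the shifts should matter, and its effect remains to be quantified.

## Appendix A. Proof of Proposition 1

Let $\mu$ be uniform on $(n+1)^2$ inputs, and code the label as $y=\pm1$. Set $X_2=(1,V)$, where $V\in\{\pm1\}^2$ has law
$$
\mathsf P(V=v\mid x,y)=\tfrac14\big(1+y\langle c(x),v\rangle\big).
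$$
Consider two priors, under each of which the vectors $c(x)$ are i.i.d.:

- Prior I: $c(x)=\mathbf e_1/2$ with probability $2/3$, and $c(x)=\mathbf e_2$ otherwise.
- Prior II: $c(x)=\mathbf e_1$ with probability $1/3$, and $c(x)=\mathbf e_2/2$ otherwise.

Let $\mathsf E^0[y\mid x]=0$ and $\mathsf E^1[y\mid x]=1/(2\|c(x)\|)$. Overlap holds with $\kappa=2$, and $s=1$ because $c$ takes only two values.

Since $\mathsf E[V\mid x,y]=yc(x)$, an unbiased estimate of $y$ is $\hat y=2V_1+V_2$ under Prior I and $\hat y=V_1+2V_2$ under Prior II. The constant decoder $\Gamma X_2=(1+\hat y,1-\hat y)/2$ has $\|\Gamma\|^2=5/2$. Thus Assumptions 1 and 2 hold with $\beta=\Gamma$, $\Sigma=3\mathbf I$ and $\sigma=3$.

The unlabeled source law does not depend on $c$. With probability at least $1/2$, the $n$ labeled inputs and an independent test input $x$ are all distinct. Both priors have $\mathsf Ec(x)=(1/3,1/3)$. On this event, $(F,x)$ therefore has the same law under both priors and is independent of $c(x)$.

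Under either prior, $\psi^1(x)=(1,\mathbf e_1/2)$ with probability at least $1/3$. The corresponding values of $\eta^1(x)$ are $(1,0)$ and $(3/4,1/4)$. The squared distances from any prediction to these two points sum to at least $1/16$. The average of the two Bayes risks is therefore at least $\frac12\cdot\frac12\cdot\frac13\cdot\frac1{16}>\frac1{200}$. ∎

## Appendix B. Proof of Theorem 1

**Construction.** Let $k$ be the largest power of two with $2k+2\le s$, and let $L$ be the largest power of two with $L\le K$. Put $d=d_2-q-k$. Then
$$
k\ge s/8,\qquad L\ge K/2,\qquad d\ge(d_2-q)/2. \tag{4}
$$
Set $\pi=\frac12\min\{1,\sqrt{kLd}/n\}$. Input $0$ has probability $1-\pi$. The *hard inputs* $1,\dots,\max(k,L)$ share probability $\pi$ equally.

Partition the hard inputs into equal intervals in three ways: into $k$ *cells*, into $L$ *regions*, and into $G=\min(k,L)$ *groups*. Each cell and each region lies within one group. Draw independent uniform signs $\omega_i$ for the cells, signs $\zeta_\ell$ for the regions, and vectors $u_\gamma\in\{\pm1\}^d$ for the groups.

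Use $f,h,\Pi,\tau$ from Example 1. Since $m-1\le q-3$, we can choose orthonormal vectors $v_2,\dots,v_m$ orthogonal to $\mathbf 1,f,h$. In cell $i$, set
$$
\eta^0=\mathbf 1/q,\qquad \eta^1=\eta^0+\tau(f+\omega_ih),\qquad \eta^e=\eta^0+\sqrt2\,\tau v_e\quad(e\ge2).
$$
For an input in cell $i$, region $\ell$ and group $\gamma$, draw $(S,T)$ from (1) with $\omega=\omega_i$. Draw $J$ independently and uniformly from $\{1,\dots,d\}$, and set
$$
X_2=\big(\Pi Y,\ S\mathbf e_i,\ T\zeta_\ell u_{\gamma,J}\mathbf e_J\big)\in\mathbb R^q\times\mathbb R^k\times\mathbb R^d .
$$
At input $0$, set $\eta^e=\mathbf 1/q$ for all $e$, and $X_2=(Y,0,0)$.

**The unlabeled laws.** Fix an input in cell $i$. In environment $e$, the probability that the class is one of the first three and $(S,T)=(a,b)$ is
$$
\tfrac14\Big(\eta_1^e+\eta_2^e+\eta_3^e+\tfrac a2\langle f,\eta^e\rangle+\tfrac b2\langle h-\omega_if,\eta^e\rangle\Big).
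$$
The last inner product is zero, and the other terms do not depend on $\omega_i$. For a class $j\ge4$, the corresponding probability is $\eta_j^e/4$, which also does not depend on $\omega_i$.

Hence $T$ is uniform and independent of $(\Pi Y,S,J)$ given the input. No unlabeled law depends on $(\omega,\zeta,u)$, and the last block of every $\psi^e$ is zero.

**The assumptions.** At a hard input, the shifts are orthogonal and have the common norm $\sqrt2\tau<1/q$. Thus each $\eta^e$ is a probability vector, and Assumptions 3 and 4 hold with $\kappa=2$ and $\chi=1$.

On region $\ell$ in group $\gamma$, define
$$
\Gamma(x)(z_0,z_1,z_2)=z_0+2\sum_{i=1}^kz_{1,i}(f+\omega_ih)+2\zeta_\ell\langle u_\gamma,z_2\rangle h,
$$
and put $\Gamma(0)=\Gamma(1)$. By (2), $\Gamma C=\mathbf I_q$. Let $\mathcal H$ be the $L$-dimensional space of functions that are constant on regions and agree at inputs $0$ and $1$.

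In cell $i$, the conditional second moments of $X_2$ are dominated by $\Sigma=3\operatorname{diag}(\mathbf I_q,\mathbf e_i\mathbf e_i^\top,\mathbf I_d/d)$. The matrix for $i=1$ also serves at input $0$. We have $\Gamma\Sigma\Gamma^\top\preceq3(1+8+4)\mathbf I_q=39\,\mathbf I_q$. Adding a sufficiently small multiple of the identity to $\Sigma$ gives Assumption 2 with $\sigma=7$. Neither $\Sigma$ nor $\mathcal H$ depends on the hidden signs.

Let $\beta$ be $\Gamma$ with its last block replaced by zero. It is constant, and $\beta\psi^e=\Gamma\psi^e=\eta^e$. Finally, the columns of every $C(x)-C(0)$ lie in the span of
$$
(f,0,0),\qquad(h,0,0),\qquad(0,\mathbf e_i,0)\ \ (i\le k),\qquad(0,0,u_\gamma)\ \ (\gamma\le G).
$$
This span has dimension at most $2+k+G\le s$, so Assumption 1 holds.

**The labeled sample.** Let $\mathcal F$ record all inputs and labels, together with $(S,J)$ for the hard examples. It is independent of $(\omega,\zeta,u)$. The rest of the sample consists of the signs $T\zeta_\ell u_{\gamma,J}$.

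Form a bipartite multigraph whose left vertices are the regions and whose right vertices are the pairs $(\gamma,j)$. Each hard example gives an edge from its region to $(\gamma,J)$. The graph is determined by $\mathcal F$. The observed sign on an edge is its $T$ times the hidden signs of its two endpoints.

Let $\mathcal B_i$ be the event that no edge from cell $i$ lies on a cycle, counting parallel edges as cycles. On $\mathcal B_i$, delete one edge from cell $i$ and negate all vertex signs in the component of one endpoint. This preserves the law of $(\zeta,u)$ and changes the product of endpoint signs on that edge alone.

Consequently, given $\mathcal F$ and all the variables $T$, the law of the observed signs does not depend on the variables $T$ from cell $i$. These are the only variables whose conditional law involves $\omega_i$. Thus, on $\mathcal B_i$, the posterior of $\omega_i$ is uniform.

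**Counting cycles.** A cycle stays in one group, so its length is $2t$ with $1\le t\le L/G$. Its first example belongs to cell $i$ with probability $\pi/k$. Given that edge, there are at most $(Ld/G)^{t-1}$ choices for the remaining vertices. Each further example gives a prescribed edge with probability $\pi/(Ld)$. The expected number of such cycles is therefore at most
$$
\frac{n\pi}{k}\Big(\frac{Ld}{G}\Big)^{t-1}\Big(\frac{n\pi}{Ld}\Big)^{2t-1}
=\frac{(n\pi)^2}{kLd}\Big(\frac{(n\pi)^2}{GLd}\Big)^{t-1}.
$$
If $L\le k$, only $t=1$ occurs. If $L>k$, then $G=k$. In both cases the bound is at most $4^{-t}$. Summing over $t$ gives $\mathsf P(\mathcal B_i)\ge2/3$.

On $\mathcal B_i$, every prediction in cell $i$ has posterior mean squared error at least $\tau^2\|h\|^2=\tau^2$. The Bayes risk is thus at least
$$
\frac23\pi\tau^2=\frac1{12q^2}\min\Big\{1,\frac{\sqrt{kLd}}n\Big\}.
$$
The theorem follows from (4) and $\sqrt{32}<6$. ∎

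## Appendix C. Proofs of Theorems 2 and 3

### C.1 Technical Lemmas

The first lemma is the uniform median-of-means argument of Lugosi and Mendelson (2019).

**Lemma 1.** Let $U_1,\dots,U_t$ be i.i.d. centered vectors in dimension at most $k$, with covariance at most $\nu^2\mathbf I$. With probability at least $1-e^{-t/50}$, for every $v$, at least $4t/5$ indices satisfy
$$
|\langle U_i,v\rangle|\le20\nu\big(1+\sqrt{k/t}\big)\|v\|.
$$

*Proof.* Put $\rho=20\nu(1+\sqrt{k/t})$ and
$$
W=\sup_{\|v\|\le1}\frac1t\sum_i\min\{1,|\langle U_i,v\rangle|/\rho\}.
$$
Symmetrization and contraction give $\mathsf EW\le\nu(1+2\sqrt{k/t})/\rho\le1/10$. By the bounded differences inequality, $\mathsf P(W>1/5)\le e^{-t/50}$. The event $W\le1/5$ implies the claim. ∎

**Lemma 2.** Let $Z\in\mathbb R^k$ have unknown mean $z$ and covariance at most $A^2\mathbf I$. For each integer $1\le t\le n/2$, there is a statistic $Q$ of $n$ independent copies of $Z$ such that, with probability at least $1-3e^{-t/50}$,
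$$
\big|Q-\|z\|^2\big|\le\frac12\|z\|^2+c_0A^2\,\frac{t+\sqrt{tk}}n .
$$
Here $c_0$ is an absolute constant.

*Proof.* Form $2t$ disjoint blocks of size $\lfloor n/2t\rfloor$, with means $U_1,\dots,U_t,U_1',\dots,U_t'$. Each has covariance at most $\nu^2\mathbf I$, where $\nu^2=4A^2t/n$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}(U_1,\dots,U_t)$.

Choose $\hat z\in V$ such that, for every $v\in V$, at least $4t/5$ indices satisfy $|\langle U_i'-\hat z,v\rangle|\le40\nu\|v\|$. If no such point exists, put $\hat z=0$. Let $Q$ be a median of the numbers $\langle U_i,\hat z\rangle$.

Condition on $V$, whose dimension is at most $t$. By Lemma 1, $Pz$ is a valid choice with probability at least $1-e^{-t/50}$. Two sets of $4t/5$ indices intersect, so in that case $v=\hat z-Pz$ has norm at most $80\nu$. Since $U_i\in V$,
$$
\langle U_i,\hat z\rangle-\|z\|^2=\langle U_i-z,z\rangle+\langle z,v\rangle+\langle U_i-z,v\rangle .
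$$
Apply Lemma 1 to the vectors $U_i-z$, and separately to their projections onto the line through $z$. Outside a further event of probability $2e^{-t/50}$, for at least $3t/5$ indices the right side has absolute value at most
$$
120\nu\|z\|+1600\nu^2\big(1+\sqrt{k/t}\big).
$$
The median obeys the same bound. Finally, use $120\nu\|z\|\le\|z\|^2/2+7200\nu^2$. ∎

**Lemma 3.** Let $A,D\ge1$. Let $\Theta$ be a subset of a Euclidean space, of diameter at most $A$, whose points lie within distance $\alpha$ of a subspace of dimension at most $D$. Suppose that each pair $a,b\in\Theta$ has an associated known function $Z_{ab}$ of one observation, with values in $\mathbb R^k$. Suppose also that, whenever the true parameter is $\theta\in\Theta$:

- (T1) $\operatorname{Cov}(Z_{ab})\preceq A^2\mathbf I$;
- (T2) $\|\mathsf EZ_{ab}\|\le A\|a-\theta\|$;
- (T3) $\|a-b\|\le A\big(\|\mathsf EZ_{ab}\|+\|b-\theta\|\big)$.

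Then some estimator satisfies, for an absolute constant $c$,
$$
\mathsf E\|\hat\theta-\theta\|^2\le cA^8\Big(\alpha^2+\frac{D+\sqrt{Dk}}n\Big).
$$

*Proof.* Set $\epsilon^2=16\alpha^2+c_1A^4(D+\sqrt{Dk})/n$, where $c_1$ is a large absolute constant. If $\epsilon\ge A$, any point of $\Theta$ suffices. Otherwise, let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\Theta$.

For distinct $a,b\in\mathcal N$, put $\ell=\|a-b\|$ and $t=\lceil200D\ell/\epsilon\rceil$. Since $\epsilon\le\ell\le A$,
$$
\frac{t+\sqrt{tk}}n\le\frac{400\,\ell}{\epsilon}\cdot\frac{D+\sqrt{Dk}}n\le\frac{400\,\ell^2}{c_1A^4}.
$$
For large $c_1$ this gives $t\le n/2$. Lemma 2 then provides a statistic $Q_{ab}$ satisfying
$$
\big|Q_{ab}-\|\mathsf EZ_{ab}\|^2\big|\le\frac12\|\mathsf EZ_{ab}\|^2+\frac{\ell^2}{100A^2}, \tag{5}
$$
except with probability $3e^{-4D\ell/\epsilon}$.

Say that $b$ *refutes* $a$ if $Q_{ab}\ge\ell^2/(10A^2)$. Let $\rho(a)$ be the largest distance from $a$ to a point that refutes it, or zero if there is none. Choose $\hat\theta$ to minimize $\rho$ over $\mathcal N$.

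Fix $a_*\in\mathcal N$ within distance $\epsilon$ of $\theta$, and an integer $j\ge10A^2$. The projections of $\mathcal N$ onto the subspace are $\epsilon/2$-separated. By a volume comparison, for each $i\ge1$ at most $(4i+5)^D\le e^{3iD}$ points of $\mathcal N$ lie within $(i+1)\epsilon$ of $a_*$. Thus, except with probability $\sum_{i\ge j}6e^{-iD}\le10e^{-j}$, inequality (5) holds for both orderings of every pair $\{a_*,b\}$ with $\ell\ge j\epsilon$.

For such a pair, (T2) gives $\|\mathsf EZ_{a_*b}\|\le\ell/(10A)$, so $b$ does not refute $a_*$. By (T3), $\|\mathsf EZ_{ba_*}\|\ge\ell/A-\epsilon\ge0.9\,\ell/A$, so $a_*$ refutes $b$. Hence $\rho(a_*)<j\epsilon\le\rho(b)$, and $b$ is not selected. It follows that
$$
\mathsf P\big(\|\hat\theta-\theta\|>(j+1)\epsilon\big)\le10e^{-j}.
$$
Summing this tail bound proves the lemma. ∎

### C.2 Common Estimates

For Theorem 2, discard the auxiliary environments and take $m=1$. Let $\Theta$ consist of the tuples $(\eta^0,\dots,\eta^m)$ of all models that satisfy the assumptions and have the given $\mu,\psi^0,\dots,\psi^m,\Sigma,\mathcal H$. Equip it with $\|\cdot\|_\mu$. Its diameter is at most $\sqrt{2q}$.

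Each $\psi^e$ takes values in a subspace of dimension at most $r$. By exact matching, $\Theta$ lies in a subspace of dimension at most $D=(m+1)qr$. This is the only use of Assumption 1. In the setting of Remark 3, $\Theta$ lies within distance $\alpha\sqrt{m+1}$ of such a subspace, so the same proof applies.

For $\phi:\mathcal X_1\to\mathbb R^{d_2}$, put $\|\phi\|_\Sigma^2=\mathsf E[\phi^\top\Sigma\phi]$. Jensen's inequality gives
$$
|\langle\phi(x),C(x)\mathbf e_j\rangle|^2\le\phi(x)^\top\Sigma(x)\phi(x). \tag{6}
$$
The entries of $w_a^e$ lie in $[0,\kappa]$. Together with (3) and (6), this yields
$$
\mathsf E\langle\phi,R_a^e\rangle^2\le(\kappa+1)^2\|\phi\|_\Sigma^2,\qquad
|\mathsf E\langle\phi,R_a^e\rangle|\le\sqrt q\,(\kappa+1)\|\phi\|_\Sigma\|a-\theta\|_\mu. \tag{7}
$$

Fix $a,b\in\Theta$. Let $u^e=(a^e-b^e)/\|a^e-b^e\|_\mu$, interpreted as zero if $a^e=b^e$. Define
$$
Z^0=\langle u^0(X_1),a^0(X_1)-Y\rangle .
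$$
Its mean is $\langle u^0,a^0-\eta^0\rangle_\mu$. Hence
$$
\mathsf E(Z^0)^2\le2,\qquad |\mathsf EZ^0|\le\|a-\theta\|_\mu,\qquad \|a^0-b^0\|_\mu\le|\mathsf EZ^0|+\|b-\theta\|_\mu. \tag{8}
$$
For $e\ge1$, the definition of $\xi_a^e$ and the triangle inequality give
$$
\|a^e-b^e\|_\mu\le\langle u^e,\xi_a^e\rangle_\mu+\kappa\|a^0-b^0\|_\mu+(\kappa+1)\|b-\theta\|_\mu. \tag{9}
$$
To verify (T3), it remains to control $\langle u^e,\xi_a^e\rangle_\mu$ by the mean of an observable vector.

### C.3 Proof of Theorem 2

Consider the space of functions $x\mapsto M(x)^\top u^1(x)$, where $M$ ranges over $q\times d_2$ matrices with entries in $\mathcal H$. Its dimension is at most $qd_2K$. Choose a basis $(\phi_l)$ that is orthonormal for $\|\cdot\|_\Sigma$, and set
$$
Z_{ab}=\big(Z^0,\ (\langle\phi_l(X_1),R_a^1\rangle)_l\big).
$$
Conditions (T1) and (T2) follow from (7) and (8).

The function $\Gamma^\top u^1$ belongs to this space and has norm at most $\sigma$. By (3) and $\Gamma C=\mathbf I_q$,
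$$
\langle u^1,\xi_a^1\rangle_\mu=\mathsf E\langle\Gamma^\top u^1,R_a^1\rangle\le\sigma\|\mathsf EZ_{ab}\|.
$$
Combined with (8) and (9), this proves (T3).

Apply Lemma 3 with $D=2qr$, $k=1+qd_2K$ and $A\lesssim1$, and return the target component of $\hat\theta$. Since $r\le d_2$, the risk is $\lesssim\sqrt{rd_2K}/n$. ∎

### C.4 Proof of Theorem 3

For every $a\in\Theta$, fix the decoder $\Gamma_a$ of one model that realizes $a$, and let $\Delta_a$ be its shift matrix. Then $\Gamma_a\psi^e=a^e$ for every $e$. Set
$$
Z_{ab}=(Z^0,Z^1,\dots,Z^p),\qquad Z^e=\langle u^e(X_1),\Gamma_b(X_1)R_a^e\rangle\quad(e\ge1).
$$
Since $\|\Gamma_b^\top u^e\|_\Sigma\le\sigma$, conditions (T1) and (T2) again follow from (7) and (8).

To verify (T3), work at a fixed input. Let $C$ and $\Delta$ belong to the true model. For every $a\in\Theta$, inequality (6) and the identity $\Gamma_aC\eta^e=a^e$ give
$$
\|\Gamma_aC\|\le\sigma\sqrt q,\qquad \Gamma_aC\Delta=\Delta_a .
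$$
Put $M=1+\sigma\sqrt q$ and $F=\Gamma_bC-\mathbf I_q$. It follows that
$$
\|F\|\le M,\qquad F\Delta=\Delta_b-\Delta,\qquad \|\Delta_a-\Delta\|\le M\|\Delta\|.
$$

If $\Delta=0$, then $\Delta_a=0$. Otherwise, Assumption 4 shows that $\Delta$ has rank $p$. Its columns then span $\mathbf 1^\perp$, which contains the columns of $\Delta_a$. In either case, $\Delta_a-\Delta=\Delta W$ for some matrix $W$ with $\|W\|\le\chi M$. Therefore
$$
\|F(\Delta_a-\Delta)\|\le\chi M\|\Delta_b-\Delta\|. \tag{10}
$$

The vector $\xi_a^e$ is the $e$th column of $\Delta_a-\Delta$ plus $(\mathbf 1-w_a^e)\circ(a^0-\eta^0)$. Applying (10) at each input gives
$$
\|F\xi_a^e\|_\mu\lesssim\|b-\theta\|_\mu+\|a^0-b^0\|_\mu .
$$
By (3),
$$
\langle u^e,\xi_a^e\rangle_\mu=\mathsf EZ^e-\langle u^e,F\xi_a^e\rangle_\mu\le|\mathsf EZ^e|+\|F\xi_a^e\|_\mu .
$$
Together with (8) and (9), this proves (T3). Lemma 3, with $D=q^2r$, $k=q$ and $A\lesssim1$, gives risk $\lesssim r/n$. ∎

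## Appendix D. Proof of Corollary 1

The upper bounds follow from Theorems 2 and 3, since the risk of a probability-valued predictor is always at most $2$. For $m<p$, the lower bound follows from Theorem 1 and $d_2-q\ge d_2/(q+1)$.

For $m=p$, make all environments identical, so that Assumptions 3 and 4 hold. Put $k=s-2$ and $\pi=\frac12\min\{1,k/n\}$. Inputs $1,\dots,k$ each have probability $\pi/k$. Input $0$ has the remaining probability and a uniform label.

At input $i\ge1$, only the first two classes occur. Code them as $y=\pm1$, and draw $y$ together with a sign $S$ according to
$$
\mathsf P(y,S)=\tfrac14\big(1+yS/2+\omega_iy/4\big),
$$
where the $\omega_i$ are independent uniform signs. Set $X_2=((\mathbf e_1+\mathbf e_2)/2,\ S,\ \mathbf e_i)$. For the other classes, and at input $0$, set $X_2=(Y,0,0)$. Pad with zeros to dimension $d_2$.

The redundancy has rank at most $k+2=s$. Since $\mathsf E[S\mid y]=\frac8{15}(y-\omega_i/4)$, a constant decoder is
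$$
\Gamma(z_0,z_1,z_2)=z_0+\tfrac12(\mathbf e_1-\mathbf e_2)\Big(\tfrac{15}8z_1+\tfrac14\langle\omega,z_2\rangle\Big).
$$
Assumptions 1 and 2 hold with $\beta=\Gamma$. For $\Sigma(i)$, take $3\operatorname{diag}(\mathbf I_q,1,\mathbf e_i\mathbf e_i^\top)$ plus a small multiple of the identity, and put $\Sigma(0)=\Sigma(1)$.

The sign $S$ is marginally uniform, so the unlabeled laws do not depend on $\omega$. Each input $i\ge1$ is absent from the labeled sample with probability at least $1/2$. In that case $\omega_i$ remains uniform, and every prediction of
$$
\eta^1(i)=\tfrac12(\mathbf e_1+\mathbf e_2)+\tfrac{\omega_i}8(\mathbf e_1-\mathbf e_2)
$$
has posterior mean squared error at least $1/32$. The Bayes risk is at least $\pi/64\gtrsim\min\{1,s/n\}$. ∎
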